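\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\Xlag}{\boldsymbol{X}_{\mathrm{lag}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\vol}{vol}

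\title{Sums of projections and the spurious fit of minimal state-space models in high dimension.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the minimal AR-state-space model $\by_t=\sum_{i=1}^p\bH\bF^{i-1}\bG\bx_{t-i}+\boldsymbol\epsilon_t$, with $\bF$ a fixed nilpotent Jordan matrix, fits pure noise when the dimensions of $\bx$ and $\by$ grow with the sample size. For $\bF=0$ the answer is given by the edge of Wachter's law. We find it for every $\bF$ and for arbitrary exogenous regressors. The largest canonical correlations that the states can reach simultaneously are parameterized by the eigenvalues of a sum of $p$ orthogonal projections, with ranks determined by $\bF$. The normalized log-likelihood ratio converges to a sum over the Jordan blocks, in which each term is a maximum in one real variable. There is a critical block size. Below it, the limit depends on $\bF$ only through the McMillan degree, and the extra lags add nothing. Above it, structures with the same McMillan degree fit different amounts of noise.
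\end{abstract}

\section{Introduction}
Classical reduced-rank regression is the model
$$\by_t=\bH\bG\bx_{t-1}+\boldsymbol\epsilon_t,$$
and it is fitted by the leading sample canonical correlations of $\by$ and $\bx$. Let $\bx$ have dimension $m$, let $\by$ have dimension $k$, and let there be $T$ observations. If $m/T\to\alpha$ and $k/T\to\beta$, the leading correlations do not tend to zero even when $\by$ is pure noise. They tend to $\omega(\alpha)$, and each unit of rank adds about $T\phi(\alpha)$ to the likelihood ratio statistic, where
\begin{equation}\label{eq:edge}
\omega(x)=\sqrt{x(1-\beta)}+\sqrt{\beta(1-x)},\qquad \phi(x)=-\log\bigl(1-\omega(x)^2\bigr)
\end{equation}
for $0\le x<1-\beta$. A fitted model has to be judged against this level.

Nguyen \cite{Ng} extends reduced-rank regression to $p$ lags:
\begin{equation}\label{eq:model}
\by_t=\sum_{i=1}^p\bH\bF^{i-1}\bG\bx_{t-i}+\boldsymbol\epsilon_t .
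\end{equation}
Here $\bF$ is an $n\times n$ nilpotent matrix with $d_r$ Jordan blocks of size $r$. The likelihood is maximized by minimizing a determinant ratio $\cR(\bG)$, and \cite{Ng} proposes to choose $\bF$ by weighing this minimum against the number of parameters. We ask: \emph{how much noise does a given Jordan structure fit?}

Two guesses suggest themselves. The model has $n(m+k)+O(1)$ parameters, like a regression of rank $n$, which points to $n\phi(\alpha)$. It also draws on $pm$ regressors, and the eigenvalue bound of \cite{Ng} gives $n\phi(p\alpha)$. We prove that for exogenous regressors
\begin{equation}\label{eq:main}
-\inf_{\bG}\log\cR(\bG)\ \longrightarrow\ \sum_{r=1}^p d_r\Lambda(r),
\end{equation}
\begin{equation}\label{eq:Lambda}
\Lambda(r)=\max_{0\le u\le\alpha}\Bigl\{\phi\bigl(u+r(\alpha-u)\bigr)+(r-1)\phi(u)\Bigr\}.
\end{equation}
The choice $u=\alpha$ gives the first guess. It is optimal exactly when $r$ is at most a critical value. A longer block does better by making one canonical correlation large at the expense of the other $r-1$. The limit does not depend on the regressors, which may be serially dependent, trending or nearly collinear. Table~\ref{tab} compares the two models.

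\begin{table}[ht]
\centering
\begin{tabular}{|p{4.2cm}|p{3.4cm}|p{5.9cm}|}
\hline
Quantity & Reduced-rank & AR-state-space\\ \hline\hline
$\bF$ & $0_{n,n}$ & $d_r$ blocks of size $r$, $n=\sum rd_r$\\
Ranks & $\ell_1=n$ & $\ell_j=\sum_{r\ge j}d_r$, $1\le j\le p$\\
Projections in $\R^n$ & $P_1=I$ & $P_j$ of rank $\ell_j$\\
Eigenvalues $\mu$ of $\sum P_j$ & $(1,\dots,1)$ & any point of $\Delta(\Psi)$\\
Best correlations & $\omega(\alpha),\dots,\omega(\alpha)$ & $\omega(\alpha\mu_1),\dots,\omega(\alpha\mu_n)$\\
Limit of $-\inf\log\cR$ & $n\phi(\alpha)$ & $\sum d_r\Lambda(r)$\\
Limit of $\inf\cR$, $\beta=0$ & $(1-\alpha)^n$ & $\prod(1-r\alpha)^{d_r}$\\ \hline
\end{tabular}
\caption{Fitting pure noise with one lag and with $p$ lags.}
\label{tab}
\end{table}

Our results are the following.
\begin{itemize}
\item For every Jordan structure, we determine which levels the $n$ canonical correlations of the states can reach simultaneously (Theorem~\ref{th:region}). The answer is an instance of Horn's eigenvalue problem.
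\item We maximize the likelihood over this region and obtain \eqref{eq:main} (Theorem~\ref{th:limit}).
\item We show that the fitted correlations change behavior at a critical block size (Theorem~\ref{th:phase}).
\end{itemize}

The closest earlier results concern unconstrained canonical correlations. Wachter \cite{Wa} found their limiting distribution, Johnstone \cite{Jo} the law of the largest one, and Bao, Hu, Pan and Zhou \cite{BHPZ} the effect of a finite-rank signal. Kargin \cite{Ka} studies high-dimensional reduced-rank regression. Onatski and Wang \cite{OW} and Bykhovskaya and Gorin \cite{BG} study cointegration tests, and \cite{BGr} is a survey. In these works the statistic is a function of the eigenvalues of one random matrix. For $p>1$ the infimum of $\cR$ is a nonconvex problem with no such description, and to our knowledge its limit has not been considered. The use of free probability to control a whole family of vectors in a random subspace goes back to Belinschi, Collins and Nechita \cite{BCN}. Our two main tools come from Bandeira, Boedihardjo and van Handel \cite{BBH} and from Franks \cite{Fr}.

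\section{Review of the model and of reduced-rank regression.}
We follow the notation of \cite{Ng}, except that a \emph{block} means a single Jordan cell. The structure $\Psi$ lists the pairs $(r,d_r)$ with $d_r>0$, and $d_p>0$. Put
$$\ell_j=\sum_{r\ge j}d_r=\rank\bF^{j-1}-\rank\bF^j,\qquad n=\sum_{j=1}^p\ell_j .$$
The number $n$ is the McMillan degree. The data are the $k\times T$ matrix $\bY$ and the $m\times T$ matrices $L^p\bX,\dots,L\bX$, which are stacked in $\Xlag$. We call $\bG\in\Mat(n,m)$ \emph{admissible} if $\kappa(\bG)=[\bF^{p-1}\bG,\dots,\bF\bG,\bG]$ has rank $n$. This is Kalman's rank condition on $\bG$, and all infima are over admissible $\bG$. The states span
$$\cS(\bG)=\row\bigl(\kappa(\bG)\Xlag\bigr)=\row\Bigl(\sum_{i=1}^p\bF^{i-1}\bG L^i\bX\Bigr)\subset\R^T .$$

Write $P_A$ for the orthogonal projection on a subspace $A$. Let $\cY=\row\bY$ and $Q=P_{\cY}$. If $S$ has orthonormal rows spanning $\cS$, the canonical correlations $\rho_1(\cS)\ge\rho_2(\cS)\ge\cdots$ are the singular values of $SQ$. We abbreviate $\rho_i(\cS(\bG))$ to $\rho_i(\bG)$. The determinant ratio of \cite[Theorem 1]{Ng} is
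\begin{equation}\label{eq:R}
\cR(\bG)=\frac{\det\bigl(\kappa(\bG)\Xlag(I-Q)\Xlag'\kappa(\bG)'\bigr)}{\det\bigl(\kappa(\bG)\Xlag\Xlag'\kappa(\bG)'\bigr)}=\prod_{i=1}^n\bigl(1-\rho_i(\bG)^2\bigr).
\end{equation}
Thus $-T\inf\log\cR$ is the likelihood ratio statistic of \eqref{eq:model} against the model $\by_t=\boldsymbol\epsilon_t$.

We make three assumptions throughout.
\begin{enumerate}
\item The columns of $\bY$ are independent $N(0,\Omega)$ with $\Omega$ nonsingular. Hence $\cY$ is a uniformly distributed $k$-dimensional subspace of $\R^T$.
\item $\Xlag$ is independent of $\bY$ and has full row rank.
\item $\Psi$ is fixed, $k\ge n$, and as $T\to\infty$ we have $m/T\to\alpha>0$ and $k/T\to\beta\ge0$, with $p\alpha+\beta<1$.
\end{enumerate}
The last inequality is the usual one, since the unrestricted regression has a singular residual covariance once $pm+k>T$. We give the proofs for an arbitrary deterministic sequence $\Xlag$. The convergence is then uniform in $\Xlag$, and the random case follows by conditioning.

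Put $b=\arcsin\sqrt\beta$. Then \eqref{eq:edge} reads
$$\omega(\sin^2a)=\sin(a+b).$$
For $p=1$, $\cS(\bG)$ is any $n$-dimensional subspace of $\row L\bX$. The best one is spanned by the top $n$ canonical variates, and their correlations tend to $\omega(\alpha)$ \cite{Wa,Jo}.

For general $p$ we need the compact set
$$\Delta(\Psi)=\bigl\{(\mu_1\ge\dots\ge\mu_n):\ \mu\text{ is the spectrum of }P_1+\dots+P_p\bigr\},$$
where $P_j$ runs over the orthogonal projections of rank $\ell_j$ in $\R^n$. Describing such sets is Horn's problem \cite{Fu}, although we will not need its solution. Write $P_j=B_jB_j'$ with $B_j'B_j=I$, and let $B=[B_1,\dots,B_p]$. The square matrices $BB'$ and $B'B$ have the same spectrum, so
\begin{equation}\label{eq:gram}
\Delta(\Psi)=\bigl\{\text{spectra of matrices }\Gamma\succeq0\text{ with diagonal blocks }I_{\ell_1},\dots,I_{\ell_p}\bigr\}.
\end{equation}
In particular $0\le\mu_i\le p$, $\sum\mu_i=n$, and $\Delta(\Psi)$ is star-shaped about $(1,\dots,1)$.

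\section{The case of two lags}
We first illustrate the argument for $\Psi=[(2,1)]$. If $\bG$ has rows $g_1,g_0$, the two states are
$$g_1L\bX+g_0L^2\bX,\qquad g_0L\bX .$$
Their span is the limit, as $z\to0$, of the span of
$$g_0L\bX,\qquad (g_0+zg_1)(L\bX+zL^2\bX).$$
So, up to a small error, we are choosing one direction in each of two $m$-dimensional subspaces.

There are two extreme ways to use these directions. They can predict two different combinations of $\by$, each with correlation $\omega(\alpha)$. They can also be added to predict one combination, which uses all $2m$ regressors and reaches $\omega(2\alpha)$. Theorem~\ref{th:region} will show that the second correlation is then only $\omega(0)$, and that the best compromises are
$$\bigl(\omega(\alpha(1+c)),\ \omega(\alpha(1-c))\bigr),\qquad 0\le c\le1 .$$
The numbers $1\pm c$ are the eigenvalues of a sum of two projections of rank one. The function $\phi$ is first concave and then convex, so the best $c$ depends on $\alpha$ and $\beta$.

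\section{Separating the lags.}
Let $\cX_1,\dots,\cX_p\subset\R^T$ be $m$-dimensional subspaces whose sum is direct. Call $\cS$ \emph{split} if $\cS=\bigoplus\cS_j$ with $\cS_j\subset\cX_j$ and $\dim\cS_j=\ell_j$. The distance between subspaces $A,A_1$ is $\|P_A-P_{A_1}\|$, in operator norm. The next proposition is an elementary real form of the fusion of Schubert varieties in the affine Grassmannian, due to Beilinson and Drinfeld (see \cite{Zh}).

\begin{proposition}\label{pr:split}
Let $m\ge\ell_1$ and $\delta>0$. There are $\cX_1,\dots,\cX_p$ as above, depending only on $\Xlag$, $\Psi$ and $\delta$, such that the set of split subspaces is within Hausdorff distance $\delta$ of the set of all $\cS(\bG)$.
\end{proposition}

\begin{proof}
Let $\cP=\R[s]^m$, and let $\cP_{<p}$ consist of its elements $f=\sum f_is^i$ of degree less than $p$. Identify the functional $f\mapsto\sum\nu_if_i$ on $\cP_{<p}$ with the vector $\sum\nu_iL^{i+1}\bX\in\R^T$. This is injective by assumption 2. For a submodule $\cN\subset\cP$, let $\cN^\circ\subset\R^T$ be the annihilator of $\cN\cap\cP_{<p}$.

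An admissible $\bG$ gives a surjection $f\mapsto\sum\bF^i\bG f_i$ from $\cP$ to $\R^n$. If $\cN_{\bG}$ is its kernel, then $\cS(\bG)=\cN_{\bG}^\circ$. The $\cN_{\bG}$ are exactly the submodules such that $s$ acts on the quotient with Jordan form $\bF$.

For orthogonal projections $\pi_j$ of rank $\ell_j$ in $\R^m$, and $z\in\R^p$, put
$$\Theta_j(s)=I-\pi_j+(s-z_j)\pi_j,\qquad\Theta=\Theta_1\cdots\Theta_p,\qquad\cS(\pi,z)=(\Theta\cP)^\circ .$$
The module $\Theta\cP$ has codimension $\deg\det\Theta=n$. It contains $\chi\cP$, where $\chi=\prod(s-z_j)$. Hence $\Theta\cP\cap\cP_{<p}$ is the range of the map $f\mapsto\Theta f\bmod\chi$ on $\cP_{<p}$. This map is continuous in $(\pi,z)$ and has constant rank $pm-n$. So $\cS(\pi,z)$ is $n$-dimensional and continuous in $(\pi,z)$.

Suppose first that the $z_j$ are distinct, and let $\cX_j=\row\sum_iz_j^{i-1}L^i\bX$. These subspaces have dimension $m$ and a direct sum, by Vandermonde's determinant. The left kernel of $\Theta(z_j)$ is
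$$K_j=\row\bigl(\pi_j\,[\Theta_1(z_j)\cdots\Theta_{j-1}(z_j)]^{-1}\bigr).$$
The functionals $f\mapsto vf(z_j)$ with $v\in K_j$ annihilate $\Theta\cP$ and form an $\ell_j$-dimensional subspace of $\cX_j$. By dimension, $\cS(\pi,z)$ is the sum of these subspaces, so it is split. Choosing $\pi_1,\pi_2,\dots$ in turn, we can prescribe all the $K_j$. So every split subspace occurs.

Now let $z=0$. Given $\bG$, put $\cN_j=\cN_{\bG}+s^j\cP$. Then $s\cN_{j-1}\subset\cN_j\subset\cN_{j-1}$, and the last inclusion has codimension $\ell_j$. Any subspace of codimension $\ell_j$ in $\cP$ that contains $s\cP$ equals $\Theta_j\cP$ for some $\pi_j$. By induction we can write $\cN_j=\Theta_1\cdots\Theta_j\cP$. Since $\cN_p=\cN_{\bG}$, every $\cS(\bG)$ is some $\cS(\pi,0)$.

Conversely, for every $\pi$ we have $s^j\cP\subset\Theta_1\cdots\Theta_j\cP$, and therefore
$$\dim s^j(\cP/\Theta\cP)\le n-\ell_1-\dots-\ell_j=\rank\bF^j .$$
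Equality for all $j$ means that $\Theta\cP$ is some $\cN_{\bG}$. This is a maximal rank condition on matrices that are polynomial in $\pi$, and we have just seen that it holds for some $\pi$. The $\pi$ form a connected real-analytic manifold, so it holds on a dense set. Thus $\{\cS(\pi,0)\}$ is the closure of $\{\cS(\bG)\}$.

The set of $\pi$ is compact. By uniform continuity, any sufficiently small distinct $z_j$ give the result.
\end{proof}

Singular values are $1$-Lipschitz. Taking $\delta=1/T$, we may therefore work with split subspaces for deterministic $\cX_j$. The angles between the $\cX_j$ are extremely small, so our estimates must not depend on them.

For a tuple $E=(E_1,\dots,E_p)$ of subspaces of $\R^q$, define
$$\cU(E)=\bigoplus_jE_j\otimes\cX_j\ \subset\ \R^q\otimes\R^T=\Mat(q,T).$$
Its dimension is $m\sum\dim E_j$, and $B\,\cU(E)=\cU(BE)$ for any matrix $B$ with $q$ columns. An $n\times T$ matrix of rank $n$ has a split row space if and only if it lies in some $\cU(E)$ with $\dim E_j=\ell_j$. Indeed, both conditions say that it is a sum of matrices $S_j$ of rank at most $\ell_j$ with rows in $\cX_j$.

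We give $\Mat(q,T)$ the Frobenius inner product and norm, and put
$$M(E)=\sum_\nu U_\nu U_\nu',$$
where $U_\nu$ runs over an orthonormal basis of $\cU(E)$. This $q\times q$ matrix is the partial trace of $P_{\cU(E)}$, and its trace is $\dim\cU(E)$. If the $\cX_j$ are mutually orthogonal, then $M(E)=m\sum P_{E_j}$.

\section{A scaling result}
The next proposition removes the dependence on the angles. It is a real, one-sided version of Franks's criterion for operator scaling with given marginals \cite{Fr}. We include a proof, whose first step adapts a compactness argument from \cite{BCCT}.

\begin{proposition}\label{pr:scale}
Let $E_j\subset\R^n$ have dimension $\ell_j$. Let $V_1\subset\dots\subset V_n=\R^n$ with $\dim V_r=r$, and let $c_1\ge\dots\ge c_n\ge c_{n+1}=0$. Suppose that every subspace $A\subset\R^n$ satisfies
\begin{equation}\label{eq:flag}
\sum_{r=1}^n(c_r-c_{r+1})\dim(A\cap V_r)\le\sum_{j=1}^p\dim P_AE_j .
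\end{equation}
Then there are $E_j^*$ of dimension $\ell_j$ such that the $i$th largest eigenvalue of $M(E^*)$ is at least $mc_i$ for every $i$. Moreover, some $\mu\in\Delta(\Psi)$ has $\mu_i\ge c_i$ for every $i$.
\end{proposition}

\begin{proof}
Let $\vol(g|V)$ be the factor by which $g$ expands volume on a subspace $V$. For $g\in GL(n,\R)$, acting on matrices from the left, put
$$f(g)=\log\vol\bigl(g|\cU(E)\bigr)+m\sum_r(c_r-c_{r+1})\log\vol\bigl((g')^{-1}|V_r\bigr).$$
We claim that $f$ is bounded below on the set $g'g\succeq I$.

Write $g'g=\sum e^{2\sigma_i}o_io_i'$, with $(o_i)$ an orthonormal frame and $\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}=0$. Let $A_i$ be the span of $o_1,\dots,o_i$. Express a fixed orthonormal basis of $\cU(E)$ in the basis $o_i\otimes e_t$. Select independent coordinates greedily, in increasing order of $i$. This gives a nonzero maximal minor that uses exactly $\dim P_{A_i}\cU(E)$ coordinates with first index at most $i$, for each $i$. By the Cauchy--Binet formula,
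$$\log\vol\bigl(g|\cU(E)\bigr)\ge m\sum_i(\sigma_i-\sigma_{i+1})\sum_j\dim P_{A_i}E_j+\log|\text{minor}| .$$
For $V_r$, select coordinates in decreasing order of $i$. The resulting minor uses $\dim(A_i\cap V_r)$ coordinates with index at most $i$, so
$$\log\vol\bigl((g')^{-1}|V_r\bigr)\ge-\sum_i(\sigma_i-\sigma_{i+1})\dim(A_i\cap V_r)+\log|\text{minor}| .$$
By \eqref{eq:flag}, the terms involving $\sigma$ make a nonnegative contribution to $f$. For nearby frames we use the same index sets. The terms involving $\sigma$ are then unchanged, and the minors stay away from zero. Compactness of $O(n)$ proves the claim.

The matrix $C_g=m\sum_r(c_r-c_{r+1})P_{(g')^{-1}V_r}$ has eigenvalues $mc_i$. Along a path with $\dot g=\xi g$ and $\xi$ symmetric,
$$\dot f=\Tr\bigl(\xi\,(M(gE)-C_g)\bigr).$$
Take for $\xi$ the positive part of $C_g-M(gE)$, and start at $g=I$. This $\xi$ is bounded and locally Lipschitz in $g$, so the path exists in $GL(n,\R)$ for all positive times. The derivative of $g'g$ is $2g'\xi g\succeq0$, so $g'g\succeq I$ along the path. Also $\dot f=-\Tr\xi^2$. Since $f$ is bounded below, $\xi\to0$ along a sequence of times. We always have $C_g\preceq M(gE)+\xi$. Hence a limit point $E^*$ of $gE$ along that sequence has the required property.

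For the last assertion, apply the first with $m=1$, $T=p$, and the coordinate axes as the $\cX_j$.
\end{proof}

\section{A result of Bandeira, Boedihardjo and van Handel}
In this section $\beta>0$. We use the following form of \cite[Theorem 2.1]{BBH}.

\begin{proposition}\label{pr:BBH}
Let $A_0,A_1,\dots$ be finitely many symmetric $d\times d$ matrices, $d\ge2$. Let $\Xi=A_0+\sum_{\nu\ge1} g_\nu A_\nu$ with $g_\nu$ independent standard Gaussians. Let $\Xi_{\rm free}=A_0\otimes1+\sum_{\nu\ge1} A_\nu\otimes s_\nu$ with $(s_\nu)$ a free semicircular family. Put $\sigma^2=\|\sum_{\nu\ge1} A_\nu^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\Xi$. For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $\Xi$ lies within $C(\sqrt{v\sigma}\,(\log d)^{3/4}+vt)$ of the spectrum of $\Xi_{\rm free}$. The constant $C$ is universal.
\end{proposition}

We may take $s_\nu=l_\nu+l_\nu^*$, where the $l_\nu$ are the creation operators on the full Fock space. The only property we use is that they are isometries with mutually orthogonal ranges.

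For a symmetric operator $\cZ$ on $\R^q\otimes\R^T$, let $\bar\cZ$ be $1/T$ times its partial trace over $\R^T$. The computation below is in the manner of Lehner \cite{Le}.

\begin{proposition}\label{pr:compress}
Fix $q$, $K\ge1$ and $\delta>0$, and let $T$ be sufficiently large. For each deterministic $\cZ$ with $K^{-1}\preceq\cZ\preceq K$, the following holds with probability at least $1-e^{-\sqrt T}$. Every $N\in\Mat(q,T)$ with rows in $\cY$ satisfies
\begin{equation}\label{eq:compress}
\langle N,\cZ^{-1}N\rangle\ge(1-\beta)\Tr(\bar\cZ^{-1}NN')-\delta\|N\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Multiply $\cZ$ on both sides by $\bar\cZ^{-1/2}\otimes I$ and replace $N$ by $\bar\cZ^{-1/2}N$. After changing $K$ and $\delta$, this reduces us to $\bar\cZ=I$.

Realize $\cY$ as the kernel of a $(T-k)\times T$ matrix $Y_\perp$ with independent $N(0,1/T)$ entries. For a large fixed $\tau$, put
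$$W=\begin{bmatrix}\cZ^{-1/2}\\ \tau\,I_q\otimes Y_\perp\end{bmatrix}.$$
In the free model $W_{\rm free}$, the operator $I_q\otimes Y_\perp$ becomes $\mathsf a+\mathsf b$, where
$$\mathsf a=T^{-1/2}\sum_{i,t}I_q\otimes e_{it}\otimes l_{it},\qquad\mathsf b=T^{-1/2}\sum_{i,t}I_q\otimes e_{it}\otimes l_{it}^*,$$
and the $e_{it}$ are matrix units. We have $\mathsf a^*\mathsf a=(1-k/T)I$ and $\mathsf b\cZ\mathsf b^*=\bar\cZ\otimes I=I$. The second identity gives $\|\mathsf bx\|\le\|\cZ^{-1/2}x\|$. Therefore
$$\sqrt{1-k/T}\,\|x\|\le\|(\mathsf a+\mathsf b)x\|+\|\cZ^{-1/2}x\|\le\sqrt{1+\tau^{-2}}\,\|W_{\rm free}x\| .$$

Let $\gamma^2=(1-k/T)/(1+\tau^{-2})$, and let $\Xi$ be the symmetric matrix with off-diagonal blocks $W,W'$ and zero diagonal blocks. By the last display, each point of the spectrum of $\Xi_{\rm free}$ is zero or has modulus at least $\gamma$. Here $d=O(T)$, $\sigma\le\tau$ and $v\le\tau\sqrt{2q/T}$. Apply Proposition~\ref{pr:BBH} with $t=T^{1/4}$. With the stated probability, each singular value of $W$ is either $o(1)$ or at least $\gamma-o(1)$, uniformly in $\cZ$. The first case is impossible, because $W'W\succeq K^{-1}$.

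If the rows of $N$ lie in $\cY$, then $\|WN\|^2=\langle N,\cZ^{-1}N\rangle$. Taking $\tau$ large gives \eqref{eq:compress}.
\end{proof}

Define $h$ on $[0,1]$ by $h(\sin\theta)=\sin^2\max(\theta-b,0)$ for $0\le\theta\le\pi/2$. It is nondecreasing, and $h(\omega(x))=x$. Thus $h(\rho)$ is the number of regressors per observation needed to reach correlation $\rho$. The next proposition says that these costs add up over the canonical correlations.

\begin{proposition}\label{pr:trace}
Let $\varepsilon>0$. With probability tending to one, for all $q\le n$, all tuples $E$ of subspaces of $\R^q$, and all $S\in\cU(E)$ of rank $q$,
$$\sum_{i=1}^qh\bigl(\rho_i(\row S)\bigr)\le\alpha\sum_j\dim E_j+\varepsilon .$$
\end{proposition}

\begin{proof}
Fix $\delta>0$. Consider the operators $\cZ=P_{\cU(E)}+D\otimes I$, with $D$ diagonal and $\delta\preceq D\preceq\delta+1/\sin b$. By Proposition~\ref{pr:net} in the appendix, they have a net of any fixed mesh whose size is polynomial in $T$. For $\|N\|=1$, both sides of \eqref{eq:compress} are uniformly Lipschitz in $\cZ$. By a union bound, with probability tending to one, \eqref{eq:compress} holds for all these $\cZ$ and all $q\le n$. We work on this event.

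Left multiplication of $S$ by a matrix does not increase $\sum\dim E_j$. So we may assume that the rows $s_i$ of $S$ are orthonormal and that $SQS'=\diag(\sin^2\theta_i)$. We may also delete the rows with $\theta_i\le b$. The vectors $\eta_i=s_iQ/\sin\theta_i$ are then orthonormal and lie in $\cY$. Put
$$\lambda_i=\sin(\theta_i-b),\qquad\zeta_i=\frac{\lambda_i\cos\theta_i}{\sin b},\qquad\gamma_i=\lambda_i\sin\theta_i+\zeta_i\cos b .$$
Since $\langle s_i,\eta_i\rangle=\sin\theta_i$, we get
\begin{equation}\label{eq:triangle}
\|\gamma_i\eta_i-\lambda_is_i\|=\zeta_i,\qquad\gamma_i\cos b=\lambda_i^2+\zeta_i .
\end{equation}

Let $N$ have rows $\gamma_i\eta_i$ and let $U$ have rows $\lambda_is_i$. Then $U\in\cU:=\cU(\diag(\lambda)E)$. Take $D=\diag(\zeta_i+\delta)$ and $\cZ=P_\cU+D\otimes I$. For every $B\in\Mat(q,T)$,
$$2\langle B,N\rangle-\langle B,\cZ B\rangle=\bigl(2\langle P_\cU B,U\rangle-\|P_\cU B\|^2\bigr)+\bigl(2\langle B,N-U\rangle-\langle B,DB\rangle\bigr).$$
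The supremum of the left side is $\langle N,\cZ^{-1}N\rangle$. Maximizing the two brackets separately and using \eqref{eq:triangle}, we find
$$\langle N,\cZ^{-1}N\rangle\le\sum\lambda_i^2+\sum\zeta_i .$$
On the other hand, $NN'=\diag(\gamma_i^2)$. Expanding $\|\cos b\,\bar\cZ^{-1/2}\diag(\gamma)-\bar\cZ^{1/2}\|^2\ge0$ gives
$$(1-\beta)\Tr(\bar\cZ^{-1}NN')\ge2\cos b\sum\gamma_i-\Tr\bar\cZ=2\sum\lambda_i^2+\sum\zeta_i-\frac{\dim\cU}{T}-q\delta .$$
Inserting both estimates in \eqref{eq:compress}, we obtain
$$\sum\lambda_i^2\le\frac mT\sum_j\dim E_j+q\delta+\delta\sum\gamma_i^2 .$$
Now $\lambda_i^2=h(\sin\theta_i)$ and $\gamma_i\le1+1/\sin b$. Taking $\delta$ small finishes the proof.
\end{proof}

\section{The attainable canonical correlations.}
We can now describe the limit of multi-lag canonical correlation analysis under the null.

\begin{theorem}\label{th:region}
Under assumptions 1--3, let $\varepsilon>0$.
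\begin{enumerate}
\item[(a)] With probability tending to one, for every admissible $\bG$ there is $\mu\in\Delta(\Psi)$ such that $\rho_i(\bG)\le\omega(\alpha\mu_i)+\varepsilon$ for all $i\le n$.
\item[(b)] For every $\mu\in\Delta(\Psi)$, with probability tending to one there is an admissible $\bG$ such that $\rho_i(\bG)\ge\omega(\alpha\mu_i)-\varepsilon$ for all $i\le n$.
\end{enumerate}
Both statements also hold for the split subspaces of any deterministic $m$-dimensional $\cX_1,\dots,\cX_p$ whose sum is direct.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:split} it is enough to treat split subspaces.

(a) Suppose $\beta>0$, and work on the event of Proposition~\ref{pr:trace} with a small $\delta$ in place of $\varepsilon$. Let $\cS$ be split. Choose a matrix $S$ with orthonormal rows spanning $\cS$ and $SQS'=\diag(\rho_i^2)$. Then $S\in\cU(E)$ with $\dim E_j=\ell_j$. The $E_j$ span $\R^n$, because $S$ has rank $n$. Put $c_r=h(\rho_r)$ and $c_{n+1}=0$, and let $V_r$ be the span of the first $r$ coordinate vectors.

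Let $A\ne0$ be a subspace of $\R^n$, and let $B$ have orthonormal rows spanning $A$. Then $BS\in\cU(BE)$ and $\dim BE_j=\dim P_AE_j$. By the Courant--Fischer theorem, at least $\dim(A\cap V_r)$ canonical correlations of $\row BS$ are at least $\rho_r$. Hence
$$\sum_r(c_r-c_{r+1})\dim(A\cap V_r)\le\sum_ih\bigl(\rho_i(\row BS)\bigr)\le(\alpha+\delta)\sum_j\dim P_AE_j .$$
The last step uses Proposition~\ref{pr:trace} and $\sum_j\dim P_AE_j\ge1$. Proposition~\ref{pr:scale} now gives $\mu\in\Delta(\Psi)$ with $h(\rho_i)\le(\alpha+\delta)\mu_i$. So $\rho_i\le\omega((\alpha+\delta)\mu_i)$, which proves (a) for $\beta>0$.

If $\beta=0$, enlarge $\cY$ to a uniform subspace of dimension $\lceil\beta_1T\rceil$. This can only increase the $\rho_i$. Then let $\beta_1\to0$.

(b) Since $\Delta(\Psi)$ is star-shaped about $(1,\dots,1)$, we may assume that all $\mu_i>0$. Let $\mu$ be the spectrum of $\sum P_{E_j}$, and let $V_r$ be spanned by its top $r$ eigenvectors. With $\mu_{n+1}=0$, every subspace $A$ satisfies
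\begin{align*}
\sum_r(\mu_r-\mu_{r+1})\dim(A\cap V_r)&\le\sum_r(\mu_r-\mu_{r+1})\Tr(P_AP_{V_r})\\
&=\sum_j\Tr(P_AP_{E_j})\le\sum_j\dim P_AE_j .
\end{align*}
Proposition~\ref{pr:scale} gives a deterministic $E^*$ such that $M(E^*)$ has eigenvalues at least $m\mu_i$. Its trace is $mn$, so equality holds. After a rotation of $\R^n$ we have $M(E^*)=m\diag(\mu)$. Put
$$\Pi=P_{\cU(E^*)},\qquad\Sigma=\diag(\sqrt{\alpha\mu_i}),\qquad C=\diag(\sqrt{1-\alpha\mu_i}).$$

Fix an integer $J$. Let $Z_1,\dots,Z_{J+1}$ be independent $n\times T$ matrices with independent $N(0,1/T)$ entries, and define
$$S_l=\Sigma^{-1}\Pi(Z_l),\qquad W_l=C^{-1}(S_l-\Sigma Z_l).$$
Both $\Pi(Z_l)\Pi(Z_l)'$ and $\Pi(Z_l)Z_l'$ have mean $M(E^*)/T\to\Sigma^2$. Their entries are quadratic forms of bounded norm, so they have variance $O(1/T)$. Products with different indices have mean zero and the same order of variance. Therefore, in probability, $S_lS_l'\to I$, $S_lZ_l'\to\Sigma$, and
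\begin{equation}\label{eq:ortho}
\text{the Gram matrix of all rows of all }Z_l\text{ and }W_l\text{ tends to the identity.}
\end{equation}

If $\beta=0$, take for $Z_1$ the first $n$ rows of $(T\Omega)^{-1/2}\bY$. Then $\row S_1$ is split, and $S_1Z_1'\to\Sigma$ proves (b).

Let $\beta>0$. We couple the $Z_l$ with $Q$ so that, for $l\le J$, the rows of
$$N_l=\sin b\;W_l+\cos b\;Z_{l+1}$$
are within $o_P(1)$ of $\cY$. The construction is a block version of the bidiagonal model for the Jacobi ensemble \cite{ES}. Take $Z_1$ independent of $Q$, and generate $Z_2,Z_3,\dots$ one row at a time. We maintain a $Q$-invariant subspace $\cE$, initially zero. Given the past, $Q$ is known on $\cE$ and is a uniformly distributed projection on $\cE^\perp$.

Let $w$ be the next row of $W_l$, which is known once $Z_l$ is. Let $\hat w$ be its normalized projection on $\cE^\perp$, or any unit vector of $\cE^\perp$ if that projection vanishes. Reveal
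$$\hat wQ=\hat\beta\,\hat w+\sqrt{\hat\beta(1-\hat\beta)}\;\hat z .$$
As $\dim\cE$ stays bounded, $\hat\beta\to\beta$ in probability. By rotation invariance, given the past, $\hat z$ is uniform on the unit sphere of $(\cE+\R\hat w)^\perp$. Multiply $\hat z$ by $T^{-1/2}$ times an independent chi variable with $T-\dim\cE-1$ degrees of freedom. Then add an independent centered Gaussian vector with covariance $T^{-1}P_{\cE+\R\hat w}$. Given the past, the result $z$ is exactly $N(0,I/T)$, and $z=\hat z+o_P(1)$. Take $z$ as the corresponding row of $Z_{l+1}$, and add $\hat w$ and $\hat z$ to $\cE$. They span a $Q$-invariant plane, and rotation invariance shows that $Q$ is again uniform on the new $\cE^\perp$.

The $Z_l$ so constructed have the required joint law, so \eqref{eq:ortho} applies. By induction, the vectors spanning $\cE$ are within $o_P(1)$ of rows in \eqref{eq:ortho} other than $w$. Hence $\hat w=w+o_P(1)$ at every step. The vector $\hat wQ/\hat\beta^{1/2}\in\cY$ is therefore $\sin b\;w+\cos b\;z+o_P(1)$, as claimed.

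Finally put $S=J^{-1/2}\sum_{l\le J}S_l$ and $N=J^{-1/2}\sum_{l\le J}N_l$. From $S_l=\Sigma Z_l+CW_l$ and \eqref{eq:ortho},
$$SS'\to I,\qquad NN'\to I,\qquad SN'\to\sin b\;C+(1-1/J)\cos b\;\Sigma .$$
Since $\Sigma S\in\cU(E^*)$, the space $\row S$ is split with probability tending to one. Its canonical correlations are at least the singular values of $SN'$, up to $o_P(1)$. The diagonal entries of $\sin b\,C+\cos b\,\Sigma$ are $\omega(\alpha\mu_i)$. Taking $J>1/\varepsilon$ proves (b).
\end{proof}

\section{The limit of the likelihood ratio}
By \eqref{eq:R} and Theorem~\ref{th:region}, it remains to maximize $\sum\phi(\alpha\mu_i)$ over $\Delta(\Psi)$. We let $r$ in \eqref{eq:Lambda} be any real number in $[1,(1-\beta)/\alpha)$, and set $\Lambda(r)=r\phi(\alpha)$ for $0\le r\le1$. Write
$$g_u(r)=\phi\bigl(u+r(\alpha-u)\bigr)+(r-1)\phi(u).$$
The choice $u=\alpha$ shows that $\Lambda(r)\ge r\phi(\alpha)$ everywhere.

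\begin{proposition}\label{pr:shape}
Let $\beta>0$.
\begin{enumerate}
\item[(i)] The equation $\sin(2a+2b)\cot2a=1$ has one root $a_*$ in $(0,\pi/2-b)$. Put $x_*=\sin^2a_*$. Then $\phi'$ is strictly decreasing on $(0,x_*]$ and strictly increasing on $[x_*,1-\beta)$, and $\phi'(0+)=\infty$.
\item[(ii)] If $r>1$, $u<\alpha$ and $g_u(r)=\Lambda(r)$, then $g_u$ is strictly convex near $r$.
\item[(iii)] $\Lambda$ is convex on $[0,(1-\beta)/\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\phi'(\sin^2a)=2\tan(a+b)/\sin2a$. Its derivative in $a$ has the sign of $1-\psi(a)$, where
$$\psi(a)=\sin(2a+2b)\cot2a=\cos2a\,(\cos2b+\sin2b\cot2a).$$
On $(0,\min(\pi/4,\pi/2-b))$ both factors on the right are positive and strictly decreasing, and $\psi$ falls from $\infty$ to $0$. On the rest of $(0,\pi/2-b)$ we have $\psi\le0$.

(ii) If $u+r(\alpha-u)\le x_*$, strict concavity gives $g_u(r)<r\phi(\alpha)\le\Lambda(r)$. So $u+r(\alpha-u)>x_*$, where $\phi$ is strictly convex.

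(iii) The function $\Lambda$ is continuous. Near each interior point it lies above an affine function that agrees with it at that point. This function is $r\phi(\alpha)$ if the two agree there, and otherwise it is the tangent of $g_u$ from (ii). Suppose $\Lambda$ rose above one of its chords, and take the rightmost point where the excess is largest. The affine function at that point must be parallel to the chord. Then the excess is as large slightly further right, a contradiction.
\end{proof}

\begin{theorem}\label{th:limit}
Under assumptions 1--3, in probability,
$$-\inf_{\bG}\log\cR(\bG)\ \longrightarrow\ \max_{\mu\in\Delta(\Psi)}\sum_{i=1}^n\phi(\alpha\mu_i)\ =\ \sum_{r=1}^pd_r\Lambda(r).$$
\end{theorem}

\begin{proof}
The convergence follows from Theorem~\ref{th:region}, since $\omega(p\alpha)<1$. Both sides of the equality are continuous in $\beta$, so we may assume $\beta>0$. By \eqref{eq:gram}, we are maximizing $\Tr\phi(\Gamma)$ over $\Gamma\succeq0$ with diagonal blocks $\alpha I_{\ell_j}$.

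For each Jordan block of size $r$, take the $r\times r$ matrix $uI+(\alpha-u)\mathbf 1\mathbf 1'$, with $u$ optimal in \eqref{eq:Lambda}. Its diagonal entries are $\alpha$. Its eigenvalues are $u+r(\alpha-u)$ once and $u$ with multiplicity $r-1$. Form the direct sum of these matrices, and assign the $j$th coordinate of each summand to the $j$th diagonal block. This $\Gamma$ is feasible and has value $\sum d_r\Lambda(r)$.

Conversely, let $\Gamma$ be a maximizer. It is nonsingular, since otherwise $\phi'(0+)=\infty$ shows that a small move toward $\alpha I$ increases the value. The off-diagonal blocks can therefore be varied freely, so the gradient $\phi'(\Gamma)$ is block diagonal.

Let $W$ be an eigenspace of $\phi'(\Gamma)$. It is $\Gamma$-invariant, and it splits as $\bigoplus W_j$ along the diagonal blocks. Put
$$q_0=\max_j\dim W_j,\qquad r_i^W=\#\{j:\dim W_j\ge i\}\quad(1\le i\le q_0),$$
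so that $\sum_ir_i^W=\dim W$. We claim that
\begin{equation}\label{eq:piece}
\Tr\phi(\Gamma|_W)\le\sum_{i}\Lambda(r_i^W).
\end{equation}

By Proposition~\ref{pr:shape}(i), $\Gamma|_W$ has at most two distinct eigenvalues. If it has one, that eigenvalue is $\alpha$, and \eqref{eq:piece} follows from $\Lambda(r)\ge r\phi(\alpha)$. Otherwise they are $u<\alpha<x$, and we let $q$ be the multiplicity of $x$. The matrix $\Gamma|_W-uI$ has rank $q$ and diagonal blocks $(\alpha-u)I_{W_j}$, so $q\ge q_0$. Put $r=\dim W/q\in(1,p]$. Taking the trace gives $x=u+r(\alpha-u)$. Since $\Lambda$ is convex and $\Lambda(0)=0$,
\begin{equation}\label{eq:chain}
\Tr\phi(\Gamma|_W)=q\,g_u(r)\le q\Lambda\Bigl(\frac{\dim W}{q}\Bigr)\le q_0\Lambda\Bigl(\frac{\dim W}{q_0}\Bigr)\le\sum_{i}\Lambda(r_i^W).
\end{equation}
This proves \eqref{eq:piece}.

Now form the $0$--$1$ matrix with rows $(W,i)$ and columns $j$, whose entry is $1$ when $\dim W_j\ge i$. Its row sums are the $r_i^W$ and its column sums are the $\ell_j$. Any $s$ row sums add up to at most $\sum_j\min(s,\ell_j)$, which is the total size of the $s$ largest blocks of $\bF$. All the row sums add up to $n$. So the list of $r_i^W$ is majorized by the list of block sizes, padded with zeros. Convexity of $\Lambda$ gives $\sum_{W,i}\Lambda(r_i^W)\le\sum d_r\Lambda(r)$.
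\end{proof}

The same proof tells us what the fitted model looks like.

\begin{theorem}\label{th:phase}
Let $\beta>0$. There is $r_c=r_c(\alpha,\beta)\in[1,(1-\beta)/\alpha)$ such that $\Lambda(r)=r\phi(\alpha)$ if and only if $r\le r_c$. It satisfies $r_c\ge x_*/\alpha$, and $r_c=1$ if $\alpha>x_*$. Let $\hat\bG$ be admissible with $\log\cR(\hat\bG)=\inf\log\cR+o_P(1)$.
\begin{itemize}
\item If $p<r_c$, all $n$ correlations $\rho_i(\hat\bG)$ converge in probability to the one-lag edge $\omega(\alpha)$.
\item If $p>r_c$, there is $\delta>0$ such that $\rho_1(\hat\bG)\ge\omega(\alpha)+\delta$ with probability tending to one.
\end{itemize}
\end{theorem}

\begin{proof}
The function $\Lambda(r)-r\phi(\alpha)$ is convex, nonnegative and zero on $[0,1]$. It tends to infinity as $r\to(1-\beta)/\alpha$, because $\Lambda(r)\ge\phi(r\alpha)$ for $r\ge1$. So its zero set is an interval $[0,r_c]$. If $r\alpha\le x_*$, concavity gives $r\le r_c$. If $\alpha>x_*$ and $r>1$, strict convexity near $\alpha$ gives $g_u(r)>r\phi(\alpha)$ for $u$ slightly below $\alpha$.

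Let $p<r_c$, so that the maximum is $n\phi(\alpha)$. For a maximizer $\Gamma$, equality then holds in \eqref{eq:piece} for every $W$. Suppose some $\Gamma|_W$ has two eigenvalues. By \eqref{eq:chain}, $g_u(r)=\Lambda(r)$ for some $u<\alpha$ and $1<r<r_c$. Near $r$ the function $\Lambda$ is linear, while $g_u\le\Lambda$ is strictly convex by Proposition~\ref{pr:shape}(ii). This is impossible. Hence $(1,\dots,1)$ is the only maximizer in $\Delta(\Psi)$.

It follows that the point $\mu$ attached to $\hat\bG$ by Theorem~\ref{th:region}(a), with $\varepsilon\to0$ slowly, tends to $(1,\dots,1)$. Thus $\rho_i(\hat\bG)\le\omega(\alpha)+o_P(1)$ for each $i$. As $-\log\cR(\hat\bG)\to n\phi(\alpha)$, each $\rho_i(\hat\bG)$ converges to $\omega(\alpha)$.

If $p>r_c$, the limit of $-\log\cR(\hat\bG)$ exceeds $n\phi(\alpha)$, because $d_p>0$. The last claim then follows from \eqref{eq:R}.
\end{proof}

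Both cases occur for every $p\ge2$. The first holds for fixed $\beta>0$ and small $\alpha$. The second holds for fixed $\alpha$ and small $\beta$, since $x_*\to0$ as $\beta\to0$.

\section{Examples.}
\subsection{Few responses.}\label{sec:few}
If $\beta=0$, then $\phi(x)=-\log(1-x)$ is convex with $\phi(0)=0$, and the maximum in \eqref{eq:Lambda} is at $u=0$. Therefore
$$\inf_{\bG}\cR(\bG)\longrightarrow\prod_{r=1}^p(1-r\alpha)^{d_r}.$$
Take $\alpha=0.09$ and $n=10$. The limit of $-\inf\log\cR$ is $-10\log0.91\approx0.94$ for $\Psi=[(1,10)]$, and $\log10\approx2.30$ for $\Psi=[(10,1)]$. For the second structure, the eigenvalue bound $n\phi(p\alpha)$ is about $23.0$.

\subsection{The case $m=k$.}
Here $\omega(\alpha)=2\sqrt{\alpha(1-\alpha)}$. For every structure with $p\le r_c$,
$$\inf_{\bG}\cR(\bG)\longrightarrow(1-2\alpha)^{2n}.$$
For $p>r_c$ the limit is strictly smaller.

\subsection{The case $\Psi=[(2,1),(1,1)]$.}
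The projections have ranks $2$ and $1$ in $\R^3$, so $\Delta(\Psi)=\{(1+c,1,1-c):0\le c\le1\}$. The first correlation can reach $\omega(2\alpha)$. The second is asymptotically at most $\omega(\alpha)$, for every choice of $\bG$.

\subsection{Separate rank constraints.}
Consider the regression $\by_t=\sum_j\boldsymbol\Phi_j\bx_{t-j}+\boldsymbol\epsilon_t$ with $\rank\boldsymbol\Phi_j\le\ell_j$. For two sets of regressors this is the model of Velu \cite{Ve}. Its state spaces are the split subspaces for $\cX_j=\row L^j\bX$. By the last sentence of Theorem~\ref{th:region}, its likelihood ratio has the same limit $\sum d_r\Lambda(r)$.

\section{Discussion}
\subsection{Choosing the structure}
By \cite{Ng}, the structure $\Psi$ has $n(m+k)-\sum\ell_j^2$ free parameters. AIC therefore prefers $\Psi$ to the true model $\by_t=\boldsymbol\epsilon_t$, with probability tending to one, when
$$\sum_rd_r\Lambda(r)>2n(\alpha+\beta),$$
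and rejects $\Psi$ when the reverse strict inequality holds. For $m=k$ it prefers every structure, since $\Lambda(r)\ge-2r\log(1-2\alpha)>4r\alpha$. In Section~\ref{sec:few} both structures carry the normalized penalty $1.8$, yet AIC rejects the ten short blocks and accepts the long one. The threshold that a penalty must exceed in order to reject noise is $T\Lambda(r)$ for each block of size $r$, to leading order. It is proportional to the parameter count only up to $r_c$.

\subsection{Further directions}
Our regressors are exogenous. When $\bx$ contains lags of $\by$, the subspaces $\cX_j$ depend on $\cY$, and we make no claim that the formula persists. We have also kept $\Psi$ fixed and found only the first-order limit. Critical values would require the fluctuations, which for $p=1$ and rank one follow the Tracy--Widom law \cite{Jo}. It would be interesting to know whether they change at $r_c$.

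\appendix
\section{A net for the projections}
The projection $P_{\cU(E)}$ can vary very fast with $E$ when the $\cX_j$ are nearly parallel. We therefore build the net algebraically. We use Warren's theorem \cite{War}, in the form of \cite{PR}: $s$ real polynomials of degree at most $D\ge1$ in $v$ variables take at most $(CDs)^v$ sign patterns in $\{-,0,+\}^s$, where $C$ is universal.

\begin{proposition}\label{pr:net}
Fix $p$, $q$ and $\delta>0$, and let $T\ge2$. As $E$ runs over all tuples of subspaces of $\R^q$, the projections $P_{\cU(E)}$ have a $\delta$-net in operator norm with at most $T^{K}$ elements. The constant $K$ depends only on $p$, $q$ and $\delta$.
\end{proposition}

\begin{proof}
There are at most $(q+1)^p$ choices for the dimensions of the $E_j$, so we fix one. Describe each $E_j$ by a basis, using at most $pq^2$ real variables in all. Tensoring with fixed bases of the $\cX_j$ gives a basis matrix $B$ of $\cU(E)$ that is linear in these variables, and
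$$P_{\cU(E)}=B\,\mathrm{adj}(B'B)\,B'/\det(B'B).$$
Each entry is a ratio of polynomials of degree at most $2qT$, with positive denominator.

Divide $[-1,1]$ into $O(T)$ intervals of length at most $\delta/(qT)$. The position of each of the $(qT)^2$ entries relative to each division point is given by the sign of a polynomial. There are $O(T^3)$ such polynomials, so the number of sign patterns is polynomial in $T$. Two projections with the same pattern differ by at most $\delta$ in Frobenius norm. Choose one projection for each pattern that occurs.
\end{proof}

\end{document}
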